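\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wm}{\widetilde m}

\title{Sharp Computational Thresholds for Robust Phase Retrieval\\ with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase retrieval with standard Gaussian covariates in $\R^n$ can be solved efficiently from nearly linearly many samples, even when the noise is heavy-tailed and a constant fraction $\eps$ of the data is corrupted. We show that this depends on knowing the covariance of the covariates, and we determine how well it must be known. The answer is governed by one number $\kappa_*$: the largest factor by which observing a response can inflate the variance of the covariate along the signal. If the condition number is below $\kappa_*$, or if the learner holds $\alpha n$ trusted unlabelled covariates with $\alpha>(1-1/\kappa_*)^{-2}$, we give a polynomial-time algorithm that uses $O(n)$ samples. On the other side of both thresholds, we prove that low-degree polynomial tests need about $\eps^2n^2$ samples. This bound is nearly attained in polynomial time, whereas $O(n)$ samples suffice without a time limit. The number $\kappa_*$ is infinite for Gaussian noise, but finite for Student noise at every signal-to-noise ratio. Thus, at a bounded condition number, heavy tails and an arbitrarily small constant contamination can together open a quadratic gap that neither opens alone.
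\end{abstract}

\section{Introduction}

Robust statistics deals with two kinds of outliers: those produced by heavy tails and those planted by an adversary. In mean estimation and linear regression, the same efficient algorithms handle both \citep{DKP,Prasad}. It is natural to ask whether this remains true for non-convex problems.

\citet{BR} took up this question for phase retrieval, in which a signal $x^*\in\R^n$ must be recovered from measurements $y=(a^\top x^*)^2+z$. They allowed heavy-tailed noise $z$ and an adversary who replaces an $\eps$ fraction of the pairs $(a,y)$. Robust gradient descent converges from a good starting point, so the difficulty lies in the initialisation. Their efficient initialiser needs about $n^2$ samples and $\eps=O(1/n)$, while their initialiser for $O(n)$ samples and constant $\eps$ is not efficient. \citet{DB} closed this gap with a polynomial-time method that uses $\widetilde O(n)$ samples and tolerates constant $\eps$.

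Both works take $a\sim\cN(0,I_n)$. When the covariates are clean this is only a normalisation, since $O(n)$ of them suffice to whiten the data. When they are corrupted it is a real assumption, because robust whitening appears to need about $n^2$ samples in polynomial time \citep{DKS17}. Linear regression does not need whitening. For an unknown covariance with condition number $\kappa$, it can be solved from $\widetilde O(n)$ samples for every constant $\eps\le c/\kappa$, even with heavy-tailed noise \citep{Adil}. We show that phase retrieval behaves very differently.

\subsection{Our contributions}

Let $a\sim\cN(0,\Sigma)$, where $\Sigma$ is unknown and has condition number at most $\kappa\in[1,\infty]$. The learner may also hold $\alpha n$ trusted covariates without responses, where $\alpha\ge0$. Let $t$ be $a^\top x^*$ scaled to have unit variance, and set
\[
\kappa_*=\operatorname*{ess\,sup}_y\ \E[t^2\mid y],\qquad \alpha_*=(1-1/\kappa_*)^{-2}.
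\]
Our main result, Theorem~\ref{thm:main}, identifies these numbers as sharp thresholds.
\begin{itemize}
\item If $\kappa<\kappa_*$ or $\alpha>\alpha_*$, a polynomial-time algorithm tolerates constant contamination with $O(n)$ samples.
\item If $\kappa_*$ is finite, $\kappa\ge\kappa_*$ and $\alpha<\alpha_*$, then recovering $x^*$ would solve a testing problem on which polynomials of degree $D$ fail with up to $\eps^2n^2/D^2$ samples. The adversary does not touch the responses.
\item In the second regime, $n+\eps^2n^2$ samples suffice in polynomial time, up to an arbitrarily small power of $n$. Without a time limit, $O(n)$ samples suffice.
\end{itemize}

The thresholds are set by the tails of the noise. Gaussian or bounded noise gives $\kappa_*=\infty$, so every fixed condition number can be handled at a small enough constant $\eps$. Student noise gives a finite $\kappa_*$, at most logarithmic in the signal-to-noise ratio. Beyond it, the lower bound limits efficient methods with $O(n)$ samples to $\eps=\widetilde O(n^{-1/2})$. Even without noise, the largest condition number that can be handled is $(2+o(1))\log(1/\eps)$, against order $1/\eps$ in linear regression (Corollary~\ref{cor:bounded}). Table~\ref{tab} summarises the picture.

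Our lower bounds are theorems about low-degree polynomials. They are standard evidence of computational hardness, but they do not rule out every polynomial-time algorithm.

\begin{table}[t]
\centering\small
\caption{Sample sizes for polynomial-time recovery with corrupted covariates and heavy-tailed noise, at a fixed signal-to-noise ratio. The last entry is tight in the low-degree model, up to an arbitrarily small power of $n$.}
\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Result & Covariance & Contamination & Samples\\
\hline\hline
Linear regression \citep{Adil} & unknown & constant $\eps\le c/\kappa$ & $\widetilde O(n)$\\
\hline
\citet{BR} & $I_n$ & $O(1/n)$ & $\widetilde O(n^2)$\\
\citet{DB} & $I_n$ & small constant & $\widetilde O(n)$\\
\hline
Theorem~\ref{thm:main}(a) & $\kappa<\kappa_*$ or $\alpha>\alpha_*$ & small constant & $O(n)$\\
Theorem~\ref{thm:main}(b),(c) & $\kappa\ge\kappa_*$ and $\alpha<\alpha_*$ & any small $\eps$ & $n+\eps^2n^2$\\
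\hline
\end{tabular}
\end{table}

\subsection{Notation and organisation of the paper}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_\Sigma^2=x^\top\Sigma x$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. The Hermite polynomials $H_j$ are normalised to be orthonormal under $\cN(0,1)$.

Section~\ref{sec:setting} describes the model and the ideas behind the thresholds. Section~\ref{sec:main} states the algorithms and theorems, and Section~\ref{sec:conc} concludes. The Supplementary Material contains related work and the proofs.

\section{Setting and main ideas}\label{sec:setting}

\subsection{Robust phase retrieval with unknown covariance}

The signal $x^*\ne0$ and the covariance $\Sigma\succ0$ are unknown. A clean sample follows
\begin{equation}\label{eq:model}
a\sim\cN(0,\Sigma),\qquad y=(a^\top x^*)^2+z=st^2+z,
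\end{equation}
where $s=\|x^*\|_\Sigma^2$ and $t=a^\top x^*/\sqrt s\sim\cN(0,1)$. The main example is noise independent of $a$, with unknown mean and finite variance $\sigma^2$. We only assume that the law of $z$ given $a$ is a function of $t^2$, that $\Cov(z,t^2)=0$, and that
\[
\sigma^2:=\tfrac14\,\E\big[(z-\E z)^2(1+t^4)\big]<\infty .
\]
For independent noise, $\sigma^2$ is the variance. The assumptions also cover Poisson counts. They cover amplitude, clipped and one-bit measurements too, once $x^*$ is rescaled so that $s=\Cov(y,t^2)/2$.

As in \citet{BR}, the learner requests fresh batches of data. An adversary inspects each batch and replaces at most an $\eps$ fraction of its pairs by arbitrary ones. The level $\eps\in(0,1/2)$ is known. Batches have size at least $n$, so the learner cannot avoid contamination by asking for very small ones. The learner also receives $N=\lfloor\alpha n\rfloor$ independent uncorrupted draws from $\cN(0,\Sigma)$, which we call \emph{trusted covariates}. The case $\alpha=0$ is allowed.

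The error of an estimate is
\[
\err(x)=\min\{\|x-x^*\|_\Sigma,\|x+x^*\|_\Sigma\}\big/\|x^*\|_\Sigma .
\]
We write $\theta(u)\in[0,\pi/2]$ for the angle between the lines through $u$ and $x^*$ in the inner product given by $\Sigma$. For $W\succ0$, \emph{whitening by $W$} replaces $(a,x^*)$ with $(W^{-1/2}a,W^{1/2}x^*)$. It preserves the law of $(t,y)$ and the error.

\subsection{The critical condition number}

\begin{definition}
Let $V(y)=\E[t^2\mid y]$ and let $\kappa_*$ be the essential supremum of $V(y)$. Let $\alpha_*=(1-1/\kappa_*)^{-2}$, with $\alpha_*=1$ if $\kappa_*=\infty$. For an interval $I$ with $\Pr(y\in I)>0$, let $V_I=\E[t^2\mid y\in I]$.
\end{definition}

\begin{lemma}\label{lem:kappa}
We have $\kappa_*=\sup_IV_I>1$. If $z$ is independent of $a$, then the following also hold.
\begin{enumerate}
\item If $z$ is bounded or Gaussian, then $\kappa_*=\infty$.
\item If $z$ has density proportional to $e^{-|z|/b}$ with $b>2s$, then $\kappa_*=b/(b-2s)$ and $\alpha_*=b^2/(4s^2)$.
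\item If $z$ has a positive density $f$ with $|\log f(w)-\log f(w')|\le A+|w-w'|/(4s)$ for all $w,w'$, then $\kappa_*\le16A+8$. In particular, Student noise with scale $b$ and a fixed number of degrees of freedom has $\kappa_*=O(\log(2+s/b))$.
\end{enumerate}
\end{lemma}

\subsection{Below the threshold}

Put $h=\Sigma x^*/\sqrt s$. Then
\begin{equation}\label{eq:decomp}
a=th+\xi,\qquad\text{where }\xi\sim\cN(0,\Sigma-hh^\top)\text{ is independent of }(t,y),
\end{equation}
and $\lambda_{\min}(\Sigma)\le\|h\|^2\le\|\Sigma\|$. The covariates whose responses lie in $I$ form a \emph{slice}, with second moment
\begin{equation}\label{eq:slice}
\Sigma_I:=\E[aa^\top\mid y\in I]=\Sigma+(V_I-1)hh^\top\succeq V_Ihh^\top .
\end{equation}

With clean data one would find $h$ by comparing $\Sigma_I$ with $\Sigma$. With $O(n)$ corrupted samples, no efficient way of estimating either matrix is known, because outliers can fill in a direction of small variance without being noticed. A direction of \emph{largest} variance can still be found. We therefore look for the slice and the direction with the largest robust variance. If $V_I>\kappa$, then \eqref{eq:slice} gives $\|\Sigma_I\|>\|\Sigma\|$. The best direction then has more variance than $\Sigma$ can account for, so it must be correlated with $h$.

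Near the threshold this correlation is small, and the direction is far outside the region where the usual risk is convex. To amplify it we use the differencing step that \citet{BR} introduced to remove an unknown noise mean. Two clean samples $(a,y)$ and $(a',y')$ give
\begin{equation}\label{eq:diff}
b=\frac{a+a'}{\sqrt2},\qquad d=\frac{a-a'}{\sqrt2},\qquad
\upsilon=\frac{y-y'}2=(b^\top x^*)(d^\top x^*)+\zeta,
\end{equation}
where $\zeta=(z-z')/2$ and $b,d$ are independent $\cN(0,\Sigma)$ vectors. This model is bilinear. For any $u$ correlated with $x^*$, the population regression of $\upsilon$ on $(d^\top u)b$ returns a non-zero multiple of $x^*$. We solve this convex problem by robust gradient descent, using the following estimator.

\begin{proposition}[{\citealp[Proposition 1.6 and Theorem A.3]{DKP}}]\label{prop:mean}
Consider an $\eps$-corrupted sample of size $m$ from a distribution with unknown mean $\mu$ and unknown covariance $\Omega$, where $\eps+\log(1/\delta)/m\le c$. A polynomial-time algorithm \texttt{MeanEst} returns $\widehat\mu$ such that, with probability at least $1-\delta$,
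\[
\|\widehat\mu-\mu\|\le C\sqrt{\operatorname{tr}(\Omega)/m}+C\sqrt{\|\Omega\|\,(\eps+\log(1/\delta)/m)} .
\]
\end{proposition}

\subsection{Above the threshold}\label{sec:hard}

If $V(y)\le\kappa$ for all $y$, there are instances in which no slice has variance above $\|\Sigma\|$. A few large outliers can then raise every slice to the same covariance. Fix a finite $\kappa>1$ and put $\beta=1-1/\kappa$. For a unit vector $v$, consider the instance
\[
\Sigma=I_n-\beta vv^\top,\qquad x^*=\sqrt{s\kappa}\,v .
\]
Its condition number is $\kappa$, and $a^\top v=t/\sqrt\kappa$. The adversary treats the samples independently and changes only the coordinate $a^\top v$. With $\eps'=\eps/4$, the rule is as follows.
\begin{itemize}
\item If $V(y)>\kappa$, the coordinate is redrawn from $\cN(0,1)$.
\item Otherwise, with probability $\eps'$, it is redrawn from $\cN(\pm\mu(y),1)$ with a uniformly random sign, where
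\[
\eps'\mu(y)^2=(1-\eps')(1-V(y)/\kappa).
\]
\end{itemize}
Given any $y$, the resulting coordinate is symmetric and has variance one. Hence $\E[\psi(y)aa^\top]$ is a multiple of the identity for every integrable preprocessing $\psi$.

Let $\mathbb P$ be the law of $N$ trusted covariates and $m$ such corrupted samples, with $v$ uniform on the sphere. Let $\mathbb Q$ be the law under which the responses have the same distribution, but all $N+m$ covariates are i.i.d.\ $\cN(0,I_n)$ and independent of the responses.

\begin{definition}
Let $\Adv_D=\sup_f\E_{\mathbb P}f/(\E_{\mathbb Q}f^2)^{1/2}$. The supremum is over non-zero polynomials $f$ of total degree at most $D$ in the covariates, whose coefficients are arbitrary square-integrable functions of the responses.
\end{definition}

A bound $\Adv_D=O(1)$, for $D$ growing faster than $\log n$, is the usual evidence that no polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error \citep{KWB}.

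\section{Main results}\label{sec:main}

We start with the initialisation. It needs no knowledge of $\Sigma$ or of the noise, apart from a lower bound $p$ on the probability of a useful slice.

\medskip\hrule\smallskip
\noindent\textbf{Procedure 1:} Sliced spectral initialisation
\smallskip\hrule\smallskip
\noindent\textbf{Inputs:} $\eps$, $p$, a corrupted batch $\{(a_i,y_i)\}_{i=1}^m$. \quad\textbf{Output:} a unit vector $u_0$ and a number $\Lambda$.
\begin{enumerate}
\item Set $k=\lceil\eps m\rceil$. Consider each distinct set $O_J=\{i:y_i\in J\}$, where $J$ is an interval, whose size $M$ is at least $pm/2$. Set $q_i=1$ for $i\in O_J$ and repeat:
\begin{itemize}
\item Let $u$ be a unit leading eigenvector of $\sum_{i\in O_J}q_ia_ia_i^\top$ and let $\ell_i=(a_i^\top u)^2$. Let $H\subseteq O_J$ consist of $k$ indices with the largest values of $q_i\ell_i$.
\item Record $u$ with the score $M^{-1}\sum_{i\in O_J\setminus H}q_i\ell_i$.
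\item If $\sum_{i\in H}q_i\ell_i=0$, move on to the next set. Otherwise update $q_i\leftarrow q_i(1-\ell_i/\ell_{\max})$ for $i\in H$, where $\ell_{\max}=\max\{\ell_i:i\in H,\ q_i>0\}$.
\end{itemize}
\item Return the recorded vector $u_0$ with the highest score. Return as $\Lambda$ twice the highest score recorded for $J=\R$.
\end{enumerate}
\hrule\medskip

There are at most $m^2$ sets $O_J$, and each update sends a positive weight to zero. The procedure therefore runs in polynomial time.

\begin{theorem}[Initialisation]\label{thm:init}
Let $p,\gamma\in(0,1]$ and $L=\log(e/p)$. Suppose that some interval $I$ satisfies
\begin{equation}\label{eq:gap}
\Pr(y\in I)\ge p\qquad\text{and}\qquad\|\Sigma_I\|\ge(1+\gamma)\|\Sigma\| .
\end{equation}
If $\eps\log(e/\eps)\le cp\gamma$ and $m\ge CL^2(n+\log m)/(p\gamma^2)$, then with probability at least $1-Ce^{-n}$ the output of Procedure~1 satisfies
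\[
\cos^2\theta(u_0)\ge c\gamma/L\qquad\text{and}\qquad\|\Sigma\|\le\Lambda\le4\|\Sigma\| .
\]
\end{theorem}

The second stage turns this weak correlation into an accurate estimate.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2:} Alternating robust gradient descent
\smallskip\hrule\smallskip
\noindent\textbf{Inputs:} $u_0$, $\Lambda$, $\eps$, $\kappa$, $T$, $\wm$. \quad\textbf{Output:} $\widehat x\in\R^n$.
\begin{enumerate}
\item Set $\eta=\Lambda^{-2}$ and $K=\lceil64\kappa^2T\rceil$. For $j=0,\dots,T$, start from $w=0$ and repeat $K$ times:
\begin{itemize}
\item Request $2\wm$ samples and pair them into $\wm$ triples $(b,d,\upsilon)$ as in \eqref{eq:diff}.
\item Let $g$ be the output of \texttt{MeanEst}, with contamination $2\eps$ and failure probability $e^{-n}$, on the vectors $\big((d^\top u_j)(b^\top w)-\upsilon\big)(d^\top u_j)\,b$.
\item Update $w\leftarrow w-\eta g$.
\end{itemize}
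Call the result $w_j$ and set $u_{j+1}=w_j/\|w_j\|$.
\item Return $\widehat x=\|w_T\|^{1/2}u_T$.
\end{enumerate}
\hrule\medskip

\begin{theorem}[Iterative scheme]\label{thm:descent}
Suppose that $\Sigma$ has condition number at most $\kappa<\infty$, that $\|\Sigma\|\le\Lambda\le4\|\Sigma\|$, and that $u_0$ is a unit vector with $\cos\theta(u_0)\ge\rho>0$. Put $\Delta=\sqrt\eps+\sqrt{n/\wm}$. If $\kappa(1+\sigma/s)\Delta\le c\rho$ and $T\ge C\log(2\kappa)$, then with probability at least $1-(T+1)Ke^{-n}$,
\[
\err(\widehat x)\le C\sqrt\kappa\,e^{-T}+C\kappa\,\frac\sigma s\Big(\sqrt\eps+\sqrt{n/\wm}\Big).
\]
\end{theorem}

We next state the lower bound for the construction of Section~\ref{sec:hard}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1<\kappa<\infty$ and $\beta=1-1/\kappa$. Suppose that $\eps\le\beta/10$ and $\Pr(V(y)>\kappa)\le\eps/4$.
\begin{enumerate}
\item If $D\le\eps^2n/64$ and $\beta^2(N+D)<n$, then
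\[
\Adv_D^2\le\Big(1-\frac{\beta^2(N+D)}n\Big)^{-1/2}\exp\Big(\frac{96\,mD^2}{\eps^2n^2}\Big).
\]
\item Suppose that a learner uses $N$ trusted covariates and $m$ samples, and attains $\err\le1/2$ with probability at least $1-\delta$ on every instance with this law of $(t,y)$ and condition number at most $\kappa$. With $n$ more samples and polynomial extra time, it gives a test of $\mathbb P$ against $\mathbb Q$ whose two error probabilities sum to at most
\[
\delta+(m/n)e^{-\eps n/6}+2e^{-\beta^2n/128}.
\]
\end{enumerate}
\end{theorem}

The three theorems combine into our main result.

\begin{theorem}[Sharp thresholds]\label{thm:main}
Fix the law of $(t,y)$, a bound $\kappa\in[1,\infty]$ on the condition number, $\alpha\ge0$ and an accuracy $\tau\in(0,1)$, and let $n\to\infty$. Below, $\eps\le\eps_0$ may depend on $n$. The constants $\eps_0,C>0$ depend only on the law of $(t,y)$, on $\kappa$ and on $\alpha$, and in (c) also on $\iota$.
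\begin{enumerate}
\item[(a)] Suppose that $\kappa<\kappa_*$ or $\alpha>\alpha_*$. A polynomial-time algorithm uses at most $Cn\tau^{-2}\log^2(e/\tau)$ samples and, with probability $1-o(1)$, attains
\begin{equation}\label{eq:final}
\err(\widehat x)\le\tau+C(\sigma/s)\sqrt\eps .
\end{equation}
\item[(b)] Suppose that $\kappa_*<\infty$, $\kappa\ge\kappa_*$ and $\alpha<\alpha_*$. Let $D\ge64$ and $n\le m\le\eps^2n^2/D^2$. There is a testing problem on $m+n$ samples for which $\Adv_D=O(1)$. Any learner that attains $\err\le1/2$ with probability $1-o(1)$ from $m$ samples solves this problem, with vanishing error and polynomial extra time.
\item[(c)] For all $\kappa$ and $\alpha$ and every fixed $\iota>0$, the guarantee \eqref{eq:final} can be attained with probability $1-o(1)$ in polynomial time from $O(n^{1+\iota}+\eps^2n^{2+\iota})$ samples. Without a time limit, $O(n)$ samples suffice.
\end{enumerate}
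\end{theorem}

When $\kappa_*=\infty$ there is still a threshold, but it moves with $\eps$.

\begin{corollary}\label{cor:bounded}
Suppose that the noise is bounded, possibly zero, and that $\alpha=0$. Fix $\iota\in(0,1)$, and let $\eps$ be a sufficiently small constant. If $\kappa\le(2-\iota)\log(1/\eps)$, then for every fixed $\tau>0$ a polynomial-time algorithm attains $\err\le\tau+C\kappa(\sigma/s)\sqrt\eps$ from $O(n)$ samples, with probability $1-o(1)$. If $\kappa\ge(2+\iota)\log(1/\eps)$, the conclusion of Theorem~\ref{thm:main}(b) holds.
\end{corollary}

\begin{remark}[Three ingredients are needed]
Fix a finite $\kappa$. With Gaussian noise, part (a) applies because $\kappa_*=\infty$. If only the responses are corrupted, it applies because every covariate can be trusted. If $\Sigma$ is known, it applies after whitening because $\kappa_*>1$. The gap at arbitrarily small $\eps$ comes from the combination of the noise tails, corrupted covariates and an unknown covariance. It occurs within the noise class of \citet{BR} and \citet{DB}, for example for Student noise with five degrees of freedom.
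\end{remark}

\begin{remark}[Calibration]
Suppose that the learner knows a matrix $\Sigma_0$ with $\Sigma_0/\kappa\preceq\Sigma\preceq\Sigma_0$. Whitening by $\Sigma_0$ shows that the same thresholds apply, so $\kappa$ measures uncertainty about the design. The critical uncertainty can be small. Laplace noise with scale $20s$ has $\kappa_*=10/9$ and $\alpha_*=100$.
\end{remark}

\section{Conclusion}\label{sec:conc}

In linear regression the signal appears in the conditional mean of the covariates, which can be compared with zero whatever the covariance is. In phase retrieval it first appears in the conditional covariance, and it can only be recognised against a reference. An adversary can make every slice show the same covariance $\Sigma+(\kappa_*-1)hh^\top$. Our thresholds mark the points at which a bound on the condition number, or a trusted sample, exposes the added rank-one term.

Several questions remain. We have not treated the boundary $\alpha=\alpha_*$ or non-Gaussian designs. We have not optimised the dependence of the error on $\kappa$ and $\eps$. It would also be valuable to derive the lower bound by a reduction from a standard average-case assumption.

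\newpage
\appendix
\begin{center}\LARGE Supplementary Material\end{center}

\section{Related work}

\textbf{Robust phase retrieval.} Outliers in the responses are treated by \citet{ZCL} and \citet{DR}, and together with heavy-tailed noise by \citet{LRZ}. Corrupted covariates are treated by \citet{BR} and \citet{DB}, and for more general single-index models by \citet{DCB}. To our knowledge, the existing results for corrupted covariates assume a known covariance.

\textbf{Algorithmic ingredients.} Second moments of slices go back to \citet{CW}. The function $V$ also determines the optimal spectral method for clean data \citep{MM}. The inner loop of Procedure~1 is a robust PCA filter in the style of \citet{XCM} and \citet{JLT}, and \citet{DB} used robust PCA for initialisation. What we add is the search over slices, which reaches the exact threshold without estimating $\Sigma$. Algorithm~2 combines the differencing of \citet{BR}, alternating minimisation \citep{NJS} and robust gradient descent \citep{Prasad}. Analysing robust regression in the norm given by the covariance follows \citet{JLST}.

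\textbf{Lower bounds with unknown covariance.} Hiding a direction of small variance behind a few outliers is an idea of \citet{DKS17}. The barrier $\eps^2n^2$ for covariance estimation comes from \citet{MW} and \citet{DHPT}. Matching moments conditionally on the response is due to \citet{DKS19}, and was refined for ill-conditioned regression by \citet{Adil}. At bounded $\kappa$ and small $\eps$, those regression bounds concern only the rate at which the error vanishes with $\eps$. Ours concerns constant error. The factor contributed by the trusted covariates in Theorem~\ref{thm:lower} is the negatively spiked Wishart calculation of \citet{BKW}.

\section{Missing proofs from Section~\ref{sec:setting}}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Clearly $V_I\le\kappa_*$. The conditional expectations of $t^2$ given the dyadic interval of length $2^{-j}$ containing $y$ form a martingale, which converges almost surely to $V(y)$. Hence $\sup_IV_I=\kappa_*$. Since $\E V(y)=1$, the inequality $\kappa_*\le1$ would force $V(y)=1$ almost surely. That would give $\Cov(y,t^2)=0$, whereas $\Cov(y,t^2)=2s$.

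1. For bounded noise, $V(y)\ge(y-\|z\|_\infty)/s$ and $y$ is unbounded above. Now let the noise be Gaussian, without loss of generality centred, and let $\phi$ be the standard normal density. The density of $t$ given $y$ is proportional to $\phi(t)e^{-s^2t^4/(2\sigma^2)}e^{yst^2/\sigma^2}$. This is an exponential tilt in $t^2$ of a law with unbounded support, so $V(y)\to\infty$ as $y\to\infty$.

2. The density of $t$ given $y$ is proportional to $\phi(t)e^{st^2/b}\cdot e^{-2(st^2-y)_+/b}$. The first factor is proportional to a centred normal density with variance $b/(b-2s)$. The second factor is non-increasing in $t^2$, so $V(y)\le b/(b-2s)$. It increases to $1$ as $y\to\infty$, so this bound is attained in the limit.

3. The density of $t$ given $y$ is proportional to $\phi(t)f(y-st^2)/f(y)$. It is therefore at most $e^{2A}\phi(t)e^{t^2/4}/\E e^{-t^2/4}$. Jensen's inequality gives
\[
e^{V(y)/8}\le e^{2A}\,\E e^{3t^2/8}\big/\,\E e^{-t^2/4}=\sqrt6\,e^{2A}\le e^{2A+1}.
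\]
For Student noise with $r$ degrees of freedom and scale $b$,
\[
|\log f(w)-\log f(w')|\le(r+1)\log\Big(1+\frac{|w-w'|}{b\sqrt r}\Big)
\le(r+1)\log\Big(1+\frac{4(r+1)s}{b\sqrt r}\Big)+\frac{|w-w'|}{4s}.\qedhere
\]
\end{proof}

\section{Missing proofs from Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:init}}

The procedure is equivariant under scaling of the covariates, so assume $\|\Sigma\|=1$. Then $\|h\|\le1$. Put $\nu=\gamma/100$.

Write $(a_i^\circ,y_i^\circ)$ for the clean sample, with $a_i^\circ=t_ih+\xi_i$ as in \eqref{eq:decomp}. Let $G$ be the set of unaltered indices. For an interval $J$, define
\[
S_J=\{i:y_i^\circ\in J\},\qquad
\widehat V_J=\frac1{|S_J|}\sum_{i\in S_J}t_i^2,\qquad
\widehat\Sigma_J=\frac1{|S_J|}\sum_{i\in S_J}a_i^\circ a_i^{\circ\top}.
\]
We have $S_J\cap G=O_J\cap G$, and the hypotheses give $k\le\nu pm/2$. So every set $O_J$ considered by the procedure satisfies $\big||S_J|-M\big|\le k\le\nu M$, and in particular $|S_J|\ge pm/4$.

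\paragraph{Properties of the clean sample.} We claim that the following hold with probability at least $1-Ce^{-n}$.
\begin{enumerate}
\item[(P1)] $\|\sum_ir_ia_i^\circ a_i^{\circ\top}\|\le\nu pm/2$ whenever $r\in[0,1]^m$ and $\sum_ir_i\le2k$.
\item[(P2)] If $|S_J|\ge pm/4$, then $\widehat V_J\le CL$ and $\|\widehat\Sigma_J-\Sigma-(\widehat V_J-1)hh^\top\|\le\nu$.
\item[(P3)] $|S_I|\ge3pm/4$, $\widehat V_I\ge V_I-\nu$ and $|\widehat V_\R-1|\le\nu$.
\end{enumerate}

Let $g_i=\Sigma^{-1/2}a_i^\circ$. A $j\times n$ standard Gaussian matrix has norm at most $\sqrt j+\sqrt n+x$ with probability at least $1-e^{-x^2/2}$. Take $x^2/2=n+2j\log(em/j)$ and a union bound over all $j$ and all subsets of size $j$. With probability at least $1-e^{-n}$,
\begin{equation}\label{eq:subsets}
\Big\|\sum_{i\in S}g_ig_i^\top\Big\|\le C\Big(n+|S|\log\frac{em}{|S|}\Big)\qquad\text{for all non-empty }S\subseteq\{1,\dots,m\}.
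\end{equation}
Since $k\log(em/k)\le\eps m\log(e/\eps)+\log(em)$, this gives (P1) for indicator vectors $r$. The general case follows by convexity. Each $t_i$ is the projection of $g_i$ on a fixed unit vector, so \eqref{eq:subsets} also gives $\widehat V_J\le CL$.

For the rest of (P2), condition on all the pairs $(t_i,y_i^\circ)$. This fixes the at most $m^2$ non-empty sets $S_J$, and the $\xi_i$ remain i.i.d.\ $\cN(0,\Sigma-hh^\top)$. Fix one set $S=S_J$ with $|S|\ge pm/4$. The vector $|S|^{-1}\sum_St_i\xi_i$ is Gaussian with covariance at most $(\widehat V_J/|S|)I_n$. Standard bounds for Gaussian vectors and sample covariances \citep{Ver} show that, except with probability $Cm^{-2}e^{-n}$,
\[
\Big\|\frac1{|S|}\sum_St_i\xi_i\Big\|\le C\sqrt{\frac{\widehat V_J(n+\log m)}{|S|}},\qquad
\Big\|\frac1{|S|}\sum_S\xi_i\xi_i^\top-(\Sigma-hh^\top)\Big\|\le C\sqrt{\frac{n+\log m}{|S|}} .
\]
Expanding $\widehat\Sigma_J$, taking a union bound and using the assumption on $m$ proves (P2).

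The first and third parts of (P3) follow from the Chernoff and Bernstein inequalities. For the second, splitting at $t^2=4L$ shows that $\E[t^4\mid y\in I]\le CL^2$. Given $S_I$, the lower-tail inequality for averages of non-negative variables yields $\Pr(\widehat V_I<V_I-\nu)\le\exp(-|S_I|\nu^2/(CL^2))$. This is at most $e^{-n}$ when $|S_I|\ge3pm/4$.

From now on, assume (P1)--(P3) and fix a set $O_J$ considered by the procedure.

\paragraph{No score is too large.} At most $k$ indices of $O_J$ are corrupted, and the score omits the $k$ largest terms. So the score of every recorded $u$ is at most
\begin{equation}\label{eq:sound}
\frac1M\sum_{i\in O_J\cap G}q_i(a_i^\top u)^2\le(1+\nu)\,u^\top\widehat\Sigma_Ju .
\end{equation}

\paragraph{Some score is large.} Consider the first round in which $\sum_{i\in H}q_i\ell_i\le2\nu M$. Such a round exists, because the loop ends only when this sum is zero.

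In each earlier round, the unaltered points of $H$ contribute at most $\nu M$ to the sum by (P1), so the corrupted points contribute more. Each point $i\in H$ loses weight $q_i\ell_i/\ell_{\max}$. Hence the unaltered points have so far lost no more weight than the corrupted ones, which is at most $k$.

In addition, at most $k$ indices of $S_J$ lie outside $G$. By (P1), in the round under consideration,
\[
\Big\|\sum_{i\in O_J}q_ia_ia_i^\top\Big\|\ge\Big\|\sum_{i\in S_J\cap G}q_ia_i^\circ a_i^{\circ\top}\Big\|\ge|S_J|\,\|\widehat\Sigma_J\|-\nu M .
\]
The score recorded in this round is therefore at least
\begin{equation}\label{eq:complete}
(1-\nu)\|\widehat\Sigma_J\|-3\nu .
\end{equation}

\paragraph{The output.} For $J=\R$, (P2) and (P3) give $\|\widehat\Sigma_\R-\Sigma\|\le2\nu$. By \eqref{eq:sound} and \eqref{eq:complete}, the best score for this set lies in $[1/2,2]$. Thus $1\le\Lambda\le4$.

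By (P3), $|O_I|\ge pm/2$, so the procedure considers $O_I$. By \eqref{eq:gap}, (P2) and (P3), we have $\|\widehat\Sigma_I\|\ge1+\gamma-2\nu$. So \eqref{eq:complete} shows that the highest score is at least $1+\gamma-7\nu$. Let $J$ be the interval for which $u_0$ was recorded. Then \eqref{eq:sound} and (P2) give
\[
1+\gamma-9\nu\le u_0^\top\widehat\Sigma_Ju_0\le1+CL\,(u_0^\top h)^2+\nu .
\]
Hence $\cos^2\theta(u_0)=(u_0^\top h)^2/\|u_0\|_\Sigma^2\ge(u_0^\top h)^2\ge c\gamma/L$. \qed

\subsection{Proof of Theorem~\ref{thm:descent}}

Each call to \texttt{MeanEst} uses a fresh batch, in which at most $2\eps\wm$ triples are corrupted. So Proposition~\ref{prop:mean} applies conditionally on the past. We work on the event that all $(T+1)K$ calls succeed.

\paragraph{Moments of the gradient.} Fix an outer round, and write $u=u_j$ and $\theta=\theta(u)<\pi/2$. Define
\[
\Gamma=\|u\|_\Sigma^2\,\Sigma,\qquad
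\lambda=\frac{u^\top\Sigma x^*}{\|u\|_\Sigma^2},\qquad
w^*=\lambda x^*,\qquad x_\perp=x^*-\lambda u .
\]
Then $\|w^*\|_\Gamma=s\cos\theta$, $\|x_\perp\|_\Sigma=\sqrt s\sin\theta$ and $u^\top\Sigma x_\perp=0$. With $e=w-w^*$, a clean input to \texttt{MeanEst} equals
\[
Z=\big[(d^\top u)(b^\top e)-(b^\top x^*)(d^\top x_\perp)-\zeta\big](d^\top u)\,b .
\]
Since $\zeta$ does not depend on $\E z$, we may assume $\E z=0$. Then $\E[zaa^\top]=\E[zt^2]hh^\top=0$ by \eqref{eq:decomp}. Expanding $2bd^\top=(a+a')(a-a')^\top$ shows that $\E[\zeta bd^\top]=0$. Therefore $\E Z=\Gamma e$.

For any vector $v$, conditioning on $(t,t',z,z')$ and using \eqref{eq:decomp} gives
\[
\E\big[\zeta^2(d^\top u)^2(b^\top v)^2\big]\le\|u\|_\Sigma^2\|v\|_\Sigma^2\,\E\big[\zeta^2(2+t^4+t'^4)\big]\le C\sigma^2\|v\|_\Gamma^2 .
\]
The other two terms of $Z^\top v$ are products of four Gaussian linear forms, which we bound by H\"older's inequality. With $\omega^2=s^2\sin^2\theta+\sigma^2$, we obtain $\Cov(Z)\preceq C(\|e\|_\Gamma^2+\omega^2)\Gamma$. Proposition~\ref{prop:mean} then gives
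\begin{equation}\label{eq:graderr}
\|g-\Gamma e\|^2\le C\Delta^2\|\Gamma\|\,(\|e\|_\Gamma^2+\omega^2).
\end{equation}

\paragraph{The inner loop.} As $u$ is a unit vector, $\eta\|\Gamma\|\le1$ and $\eta\lambda_{\min}(\Gamma)\ge1/(16\kappa^2)$. Therefore
\begin{align*}
\|e-\eta g\|_\Gamma^2&\le\|e\|_\Gamma^2-2\eta g^\top\Gamma e+\eta\|g\|^2
=\|e\|_\Gamma^2-\eta\|\Gamma e\|^2+\eta\|g-\Gamma e\|^2\\
&\le\big(1-\tfrac12\eta\lambda_{\min}(\Gamma)\big)\|e\|_\Gamma^2+C\eta\|\Gamma\|\Delta^2\omega^2 .
\end{align*}
The last step uses \eqref{eq:graderr} and the fact that $\kappa\Delta^2$ is small. After $K$ steps from $w=0$,
\[
\|w_j-w^*\|_\Gamma\le\exp(-T)\,s\cos\theta+C\sqrt\kappa\,\Delta\,(s\sin\theta+\sigma).
\]
Divide by $s\cos\theta$ and use $1/\cos\theta\le1+\tan\theta$. Writing $\theta_j=\theta(u_j)$, we get
\begin{equation}\label{eq:rel}
r_j:=\frac{\|w_j-w^*\|_\Sigma}{\|w^*\|_\Sigma}\le A+B\tan\theta_j,
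\end{equation}
where $A=\exp(-T)+C\sqrt\kappa\,\Delta\sigma/s$ and $B=C\sqrt\kappa\,\Delta(1+\sigma/s)$.

\paragraph{The outer loop.} The hypotheses give $A\le1/(20\sqrt\kappa)$ and $B\le\rho/(20\sqrt\kappa)$. Suppose that $\tan\theta_j\le1/\rho$, which holds for $j=0$. Then $r_j\le1/(10\sqrt\kappa)$. As $w^*$ is a multiple of $x^*$, we have $\sin\theta_{j+1}\le r_j$, and so $\tan\theta_{j+1}\le2r_j\le1/(5\sqrt\kappa)$.

By induction these bounds hold in every round, and \eqref{eq:rel} gives $\tan\theta_{j+1}\le2A+\tfrac1{10}\tan\theta_j$. Consequently
\[
\max\{r_T,\tan\theta_T\}\le\min\{CA,\ 1/(5\sqrt\kappa)\}.
\]

\paragraph{The scale.} Write $u_T=\varrho(x^*+e_1)$, where $\varrho\ne0$ and $e_1^\top\Sigma x^*=0$. Then $\|e_1\|_\Sigma=\sqrt s\tan\theta_T$ and $\lambda=\varrho^{-1}\cos^2\theta_T$. Thus $w_T=\varrho^{-1}\cos^2\theta_T\,(x^*+e_2)$ with $\|e_2\|_\Sigma=\sqrt s\,r_T$. Since $|\varrho|=1/\|x^*+e_1\|$,
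\[
\widehat x=\pm\cos\theta_T\Big(\frac{\|x^*+e_2\|}{\|x^*+e_1\|}\Big)^{1/2}(x^*+e_1).
\]
For $i=1,2$, we have $\|e_i\|/\|x^*\|\le\sqrt\kappa\,\|e_i\|_\Sigma/\sqrt s\le\min\{C\sqrt\kappa A,1/5\}$. The scalar factor is therefore $1+O(\sqrt\kappa A)$. It follows that $\err(\widehat x)\le C\sqrt\kappa A$, which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Hermite coefficients.} Let $c_j(y)=\E[H_j(a^\top v)\mid y]$ for a corrupted sample. Given $y$, the coordinate $a^\top v$ is symmetric with variance one. So $c_j(y)=0$ for odd $j$ and for $j=2$. For even $j\ge4$,
\[
c_j(y)=\mathbf 1\{V(y)\le\kappa\}\Big((1-\eps')\,\E[H_j(t/\sqrt\kappa)\mid y]+\eps'\mu(y)^j/\sqrt{j!}\Big).
\]
Mehler's formula gives $\sum_j2^{-j}H_j(w)^2=(2/\sqrt3)e^{w^2/3}$, and hence $\E H_j(t/\sqrt\kappa)^2\le2^{j+1}$. Since $\mu(y)^2\le1/\eps'$ and $\eps'\le1/8$,
\[
\E c_j(y)^2\le2^{j+2}+2(\eps')^{2-j}\le4(\eps')^{2-j}.
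\]
Summing a geometric series, for $0\le r\le\eps'/2$ we obtain
\begin{equation}\label{eq:chi}
\chi(r):=\sum_{j\ge1}\E[c_j(y)^2]\,r^j\le\frac{6r^4}{\eps'^2}=\frac{96\,r^4}{\eps^2}.
\end{equation}
For a trusted covariate, $a^\top v\sim\cN(0,1-\beta)$. Its odd coefficients vanish, and its coefficient of order $2l$ is $(-\beta)^l(2l-1)!!/\sqrt{(2l)!}$. The generating function of the squared coefficients is $(1-\beta^2r^2)^{-1/2}$.

\paragraph{Part 1.} The responses have the same law under $\mathbb P$ and $\mathbb Q$, and they are independent of $v$. Expand $f$ in the product Hermite basis $\{H_{\mathbf k}\}$ of all the covariates. Cauchy--Schwarz gives
\[
\Adv_D^2=\sum_{|\mathbf k|\le D}\E\big[\,\E_{\mathbb P}[H_{\mathbf k}\mid y_1,\dots,y_m]^2\,\big].
\]
Consider a single covariate which is standard Gaussian on $v^\perp$ and whose coordinate along $v$ is independent of the rest, with coefficients $c_j$. For a multi-index $\mathbf k\in\mathbb N^n$ with $|\mathbf k|=j$, we have $\E H_{\mathbf k}(a)=c_j\sqrt{j!/\mathbf k!}\,v^{\mathbf k}$. Also $\sum_{|\mathbf k|=j}(j!/\mathbf k!)v^{\mathbf k}v'^{\mathbf k}=(v^\top v')^j$.

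Write each square using an independent copy $v'$ of $v$, and multiply over the independent samples. This yields
\[
\Adv_D^2=\E\,F_{\le D}(v^\top v'),\qquad F(r)=(1-\beta^2r^2)^{-N/2}(1+\chi(r))^m,
\]
where $F_{\le D}$ is the Taylor polynomial of $F$ of degree $D$.

Write the two factors of $F$ as $\sum_lA_lr^{2l}$ and $\sum_jB_jr^{2j}$. All their coefficients are non-negative. When $2l+2j\le D$,
\[
A_l\le\frac{(\beta^2(N+D))^l}{2^l\,l!},\qquad
\E(v^\top v')^{2l+2j}\le\frac{(2l+2j-1)!!}{n^{l+j}}\le\frac{(2l-1)!!}{n^l}\Big(\frac Dn\Big)^j .
\]
Therefore
\[
\Adv_D^2\le\sum_{l\ge0}\frac{(2l-1)!!}{2^l\,l!}\Big(\frac{\beta^2(N+D)}n\Big)^l\cdot\Big(1+\chi\big(\sqrt{D/n}\big)\Big)^m .
\]
The series equals $(1-\beta^2(N+D)/n)^{-1/2}$. As $\sqrt{D/n}\le\eps'/2$, the claim follows from \eqref{eq:chi}.

\paragraph{Part 2.} Each sample is altered with probability at most $\eps/2$. By the Chernoff bound, a batch of size at least $n$ exceeds the adversary's budget with probability at most $e^{-\eps n/6}$. So, except with probability $(m/n)e^{-\eps n/6}$, the data under $\mathbb P$ coincide with those of a valid adversary, namely one who follows the same rule until the budget is spent.

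Run the learner on the trusted covariates and the first $m$ samples, and put $u=\widehat x/\|\widehat x\|$. If it gives no non-zero output within its budget, declare $\mathbb Q$. Under $\mathbb P$, the event $\err(\widehat x)\le1/2$ implies
\[
\frac34\le\cos^2\theta(u)=\frac{(1-\beta)(u^\top v)^2}{1-\beta(u^\top v)^2}\le(u^\top v)^2 .
\]
For a clean covariate, $a^\top u$ then has variance at most $1-3\beta/4$.

Let $P(w)=\Pr(|\cN(0,w)|\le1)$. This function is decreasing, and $-P'(w)=w^{-3/2}\phi(w^{-1/2})\ge0.24$ on $[1/4,1]$. So a fresh corrupted covariate satisfies $|a^\top u|\le1$ with probability at least
\[
P(1)+0.18\beta-\eps/2\ge P(1)+\beta/8 .
\]
Under $\mathbb Q$, this probability equals $P(1)$ for every $u$. Declare $\mathbb P$ if the observed frequency among the last $n$ samples exceeds $P(1)+\beta/16$. By Hoeffding's inequality, this step errs with probability at most $e^{-\beta^2n/128}$ under each hypothesis. \qed

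\subsection{Proof of Theorem~\ref{thm:main}}

We use two further known results.

\begin{proposition}[{\citealp{BS}}]\label{prop:bbp}
Let $\alpha>1$. Let $W$ be the sample covariance of $\lfloor\alpha n\rfloor$ i.i.d.\ centred Gaussian vectors in $\R^n$ whose covariance has eigenvalues $1,\dots,1,1-\beta$. If $\beta=0$, the extreme eigenvalues of $W$ converge in probability to $(1\pm\alpha^{-1/2})^2$. If $\alpha^{-1/2}<\beta<1$, the smallest eigenvalue converges in probability to $(1-\beta)(1-1/(\alpha\beta))$.
\end{proposition}

\begin{proposition}\label{prop:cov}
Fix $\gamma,\iota>0$, and let $\eps$ be at most a sufficiently small constant depending on them. From an $\eps$-corrupted sample of $\cN(0,\Sigma)$ one can find, with probability $1-o(1)$, a matrix $W$ with $(1-\gamma)\Sigma\preceq W\preceq(1+\gamma)\Sigma$. This is possible with $O(n)$ samples by the affine-equivariant depth estimator of \citet{CGR}. It is possible in polynomial time with $O(n^{1+\iota}+\eps^2n^{2+\iota})$ samples \citep[Theorems 1.7 and 6.1]{DHPT}.
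\end{proposition}

\paragraph{Part (a).} It is enough to arrange that \eqref{eq:gap} holds with constant $p$ and $\gamma$, and that the condition number is bounded by a constant. Theorem~\ref{thm:init} then provides $\Lambda$ and a constant $\rho>0$ from $O(n)$ samples. Theorem~\ref{thm:descent}, with $T=\lceil C\log(e/\tau)\rceil$ and $\wm=\lceil Cn/\tau^2\rceil$, gives \eqref{eq:final}. The conditions of both theorems on $\eps$ hold once $\eps_0$ is small.

Suppose first that $\kappa<\kappa_*$. By Lemma~\ref{lem:kappa}, there are an interval $I$ and $\gamma\in(0,1]$ with $V_I\ge(1+\gamma)\kappa$. By \eqref{eq:slice},
\[
\|\Sigma_I\|\ge V_I\,\lambda_{\min}(\Sigma)\ge(1+\gamma)\|\Sigma\| .
\]

Suppose instead that $\alpha>\alpha_*$, so that $\alpha>1$. By Lemma~\ref{lem:kappa}, there is an interval $I$ with $\beta_I:=1-1/V_I>\alpha^{-1/2}$. Whiten by the sample covariance $W$ of the trusted covariates. The matrices $\Sigma$ and $\Sigma_I$ become $\Sigma'=W^{-1/2}\Sigma W^{-1/2}$ and $\Sigma_I'=W^{-1/2}\Sigma_IW^{-1/2}$, and
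\[
\|\Sigma'\|^{-1}=\lambda_{\min}\big(\Sigma^{-1/2}W\Sigma^{-1/2}\big),\qquad
\|\Sigma_I'\|^{-1}=\lambda_{\min}\big(\Sigma_I^{-1/2}W\Sigma_I^{-1/2}\big).
\]
Both matrices on the right are Gaussian sample covariances. The first has population covariance $I_n$. Since $h^\top\Sigma^{-1}h=1$, the second has population eigenvalues $1,\dots,1,1/V_I$. Proposition~\ref{prop:bbp} gives
\[
\|\Sigma'\|^{-1}\to1+\frac1\alpha-\frac2{\sqrt\alpha},\qquad
\|\Sigma_I'\|^{-1}\to1+\frac1\alpha-\beta_I-\frac1{\alpha\beta_I}.
\]
The second limit is strictly smaller, by the inequality of arithmetic and geometric means. So \eqref{eq:gap} holds for the whitened problem, with a constant $\gamma$ and probability $1-o(1)$. By the same proposition, the condition number of $\Sigma'$ converges to a constant. The laws of these quantities do not depend on $\Sigma$ or on the direction of $x^*$, so the convergence is uniform over instances.

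\paragraph{Part (b).} Use the construction of Section~\ref{sec:hard} with condition number $\kappa_*\le\kappa$, and take $\eps_0\le\beta/10$. Then $\Pr(V(y)>\kappa_*)=0$ and $\beta^2\alpha=\alpha/\alpha_*<1$. The assumption $n\le\eps^2n^2/D^2$ gives $D^2\le\eps^2n$. Hence $D\le\eps^2n/64$, $D\le\sqrt n$ and $\eps n\ge64\sqrt n$.

Part 1 of Theorem~\ref{thm:lower}, applied with $m+n\le2m$ samples, gives $\Adv_D=O(1)$. Part 2 gives the test. Its error vanishes because $m\le n^2$ and $\eps n\ge64\sqrt n$.

\paragraph{Part (c).} Since $\kappa_*>1$, we can fix $\gamma\in(0,1)$ with $(1+\gamma)/(1-\gamma)<\kappa_*$. Apply Proposition~\ref{prop:cov} to the covariates of one batch and whiten by its output. The new condition number is at most $(1+\gamma)/(1-\gamma)$, so part (a) applies. \qed

\subsection{Proof of Corollary~\ref{cor:bounded}}

Suppose that $|z|\le Bs$. Then $|t^2-y/s|\le B$, and so $V(y)\le t^2+2B$. It is enough to treat the two boundary values of $\kappa$.

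Let $\kappa=(2+\iota)\log(1/\eps)$. For small $\eps$,
\[
\Pr(V(y)>\kappa)\le\Pr(t^2>\kappa-2B)\le e^{B-\kappa/2}\le\eps/4 ,
\]
and also $\eps\le\beta/10$. Theorem~\ref{thm:lower} applies with $N=0$, exactly as in part (b) above.

Now let $\kappa=(2-\iota)\log(1/\eps)$. Take $\gamma=\iota/4$ and $I=[s((1+\gamma)\kappa+B),\infty)$. Then $V_I\ge(1+\gamma)\kappa$. As $\eps\to0$,
\[
\Pr(y\in I)\ge\Pr\big(t^2\ge(1+\gamma)\kappa+2B\big)\ge\eps^{1-\iota/4+o(1)} .
\]
So, for small $\eps$, \eqref{eq:gap} holds with $p=\eps^{1-\iota/8}$, and $\eps\log(e/\eps)\le cp\gamma$. Theorem~\ref{thm:init} gives $\rho^2\ge c\iota/\log(e/\eps)$. Since $\kappa\le2\log(1/\eps)$, the condition of Theorem~\ref{thm:descent} holds when $\eps$ is small and $\wm$ is a large enough multiple of $n$. Choosing $T$ and $\wm/n$ to be large constants gives the stated error. \qed

\end{document}
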